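\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dchow}{d_{\mathrm{Chow}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\conc}{\operatorname{conc}}

\title{An algebraic--transcendental dichotomy for Chow parameters and low-weight approximation of halfspaces over finite alphabets}
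\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A halfspace is determined by its Chow parameters, that is, by its mean and its correlations with the variables. De, Diakonikolas, Feldman and Servedio proved that on $\{-1,1\}^n$, knowing these parameters to precision $\eps^{O(\log^2(1/\eps))}$ determines the halfspace to error $\eps$, and that integer weights $\sqrt n\,(1/\eps)^{O(\log^2(1/\eps))}$ suffice to $\eps$-approximate it. We ask how far the exponent $\log^2(1/\eps)$ can be lowered when the variables are independent and uniform on a finite alphabet $\Sigma\subset\R$, scaled to have minimum $0$ and maximum $1$.

The answer depends on the arithmetic of $\Sigma$. If the letters generate a number field of degree $D$ and have maximum height $h$, then for all sufficiently small $\eps$ the best exponent in both results is $\Theta(D(h+\log\log(1/\eps)))$, with constants depending only on $|\Sigma|$. If any letter is transcendental, the exponent is $\Omega(\log(1/\eps))$. This lower bound is tight, up to powers of $\log\log(1/\eps)$, for $\{0,1/\pi,1\}$ and for almost every three-letter alphabet. We also give an explicit three-letter alphabet on which the original exponent $O(\log^2(1/\eps))$ is valid and is attained along a sequence $\eps\to0$, and four-letter alphabets on which the exponent exceeds any prescribed rate.

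The lower bounds on precision are witnessed by pairs of halfspaces, so they apply to every reconstruction algorithm. The proofs have two ingredients: (1) a structural result that ties both precision and weight to the inverses of matrices of order $\Theta(\log(1/\eps))$ built from the letters, and (2) a construction of very ill-conditioned matrices of this kind.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation.}

An \emph{alphabet} is a set $\Sigma$ of $q\ge2$ real numbers, called \emph{letters}. A \emph{linear threshold function} (LTF), or halfspace, on $\Sigma^n$ is a function $f(x)=\sign(w\cdot x-\theta)$ with weights $w\in\R^n$ and threshold $\theta\in\R$, where $\sign(0)=1$. The input $x$ is always uniform on $\Sigma^n$. Let $\mu$ and $\sigma^2$ be the mean and variance of a random letter, and put $\phi(a)=(a-\mu)/\sigma$. The \emph{Chow vector} of $f:\Sigma^n\to\R$ is
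\[
\vec\chi_f=\big(\E[f(x)],\ \E[f(x)\phi(x_1)],\dots,\E[f(x)\phi(x_n)]\big).
\]
We write $\dchow(f,g)=\|\vec\chi_f-\vec\chi_g\|_2$ and $\dist(f,g)=\E|f-g|$. For $\Sigma=\{-1,1\}$ these are the usual definitions.

Chow \cite{Cho61} proved that an LTF is determined by its Chow vector. His argument works on any finite set of points and never looks at the values of the letters. This paper concerns the quantitative versions of his theorem.

\begin{quote}
{\bf Question} (rough statement): How precisely must the Chow vector of an LTF on $\Sigma^n$ be known in order to determine the function to error $\eps$? How large must integer weights be in order to approximate it to error $\eps$?
\end{quote}

\noindent{\bf Motivation and Prior Work.}
On the Boolean cube, the first question was studied by Goldberg \cite{Gol06} and by O'Donnell and Servedio \cite{OS11}, and the second by Servedio \cite{Ser07} and by Diakonikolas and Servedio \cite{DS09}. De, Diakonikolas, Feldman and Servedio \cite{DDFS14} showed that precision $\eps^{O(\log^2(1/\eps))}$ and weight $\sqrt n\,(1/\eps)^{O(\log^2(1/\eps))}$ suffice (their Theorems~7 and~2). H{\aa}stad's function \cite{Has94} shows that neither exponent can be $o(\log\log(1/\eps))$; see \cite[Section~7.2]{DDFS14}. We know of no published improvement of these bounds. Later work extended the robust form of Chow's theorem to higher degree \cite{DK19}, and found robust learning algorithms that avoid its superpolynomial loss \cite{CKSV25}.

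Much of the theory of halfspaces extends beyond the uniform cube. Low-weight approximators exist under constant-biased product distributions \cite{DS09}, and the critical index method works for general product distributions under a moment condition \cite{GOWZ10}. One might therefore expect a third letter to affect only the constants. However, the argument of \cite{DDFS14} has one step of a different nature. In their Appendix~B, following Goldberg, they apply Cramer's rule and use the integrality of determinants. We show that the dependence on arithmetic at this step cannot be avoided.

\subsection{Our results.}

Logarithms are to base $2$, and throughout the paper
\[
L=\log(1/\eps).
\]

\begin{definition}
For an alphabet $\Sigma$ and $0<\eps<1$ we define three quantities.
\begin{itemize}
\item $\delta_\Sigma(\eps)$ is the infimum of $\dchow(f,g)$ over all $n$, all LTFs $f$ on $\Sigma^n$, and all $g:\Sigma^n\to[-1,1]$ with $\dist(f,g)\ge\eps$.
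\item $\delta'_\Sigma(\eps)$ is the same infimum with $g$ also required to be an LTF.
\item $W_\Sigma(n,\eps)$ is the least $W$ such that every LTF on $\Sigma^n$ is within distance $\eps$ of an LTF with integer weights of magnitude at most $W$ and a real threshold.
\end{itemize}
We write $\cost_\Sigma(\eps)$ for any of the numbers
\[
\log\frac1{\delta_\Sigma(\eps)},\qquad \log\frac1{\delta'_\Sigma(\eps)},\qquad \log\frac{W_\Sigma(n,\eps)}{\sqrt n}\quad(n\ge L).
\]
A bound on $\cost_\Sigma(\eps)$ is asserted for all of these numbers simultaneously.
\end{definition}

In this notation, \cite{DDFS14} prove that the cost of the cube is $O(L^3)$. The quantity $\delta'_\Sigma$ limits all algorithms: whatever its running time, an algorithm cannot always recover an LTF to distance $\eps$ from a Chow vector whose error may exceed $\delta'_\Sigma(3\eps)$.

The three quantities are unchanged when an increasing affine map is applied to $\Sigma$. We call $\Sigma$ \emph{normalized} if its least letter is $0$ and its greatest letter is $1$. The \emph{height} of an algebraic number is its absolute logarithmic Weil height (Section~\ref{sec:heights}). For example, a reduced fraction $A/B\in[0,1]$ has height $\log B$.

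\begin{theorem}[Main]\label{thm:main}
For each $q\ge2$ there are $c,C,\eps_0>0$ such that the following holds for every normalized alphabet $\Sigma$ with $q$ letters and every $\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] If some letter is transcendental, then $\cost_\Sigma(\eps)\ge cL^2$.
\item[(ii)] Otherwise let $D=[\Q(\Sigma):\Q]$, let $h$ be the largest height of a letter, and put $\nu=D(h+\log L)$. Then
\[
c\,L\min\{L,\nu\}\ \le\ \cost_\Sigma(\eps)\ \le\ C\,L\,\nu .
\]
\end{enumerate}
\end{theorem}

For a fixed algebraic alphabet we have $\nu\le L$ once $\eps$ is small, and then the bounds in (ii) match. In particular, there is a gap in the possible rates.

\begin{corollary}[Dichotomy]
Fix a normalized alphabet and let $\eps\to0$. Its cost is $\Theta(L\log L)$ if all letters are algebraic, and $\Omega(L^2)$ otherwise.
\end{corollary}

Here are three special cases.
\begin{itemize}
\item \emph{Weighted means.} Let $n$ scores be drawn uniformly from $\{1,2,3\}$, and compare their weighted mean with a threshold. For the arithmetic mean, integer weights $\sqrt n\,(1/\eps)^{O(\log\log(1/\eps))}$ always give an $\eps$-approximation. For the geometric mean the alphabet is $\{0,\log2,\log3\}$, and $\log2/\log3$ is transcendental by the Gel'fond--Schneider theorem. So weights $\sqrt n\,(1/\eps)^{\Omega(\log(1/\eps))}$ can be necessary.
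\item \emph{Integer levels.} For coprime integers $0<A<B$ and $\eps\le\min\{\eps_0,1/B\}$, the alphabet $\{0,A,B\}$ has cost $\Theta(L(\log B+\log L))$, with absolute constants. Thus the cost $L^2$ already appears for letters with $\log(1/\eps)$ bits.
\item \emph{The cube.} Here $D=1$ and $h=0$, so the cost is $\Theta(L\log L)$. This determines the optimal bound in \cite[Theorem~7]{DDFS14}, which that paper asks for, up to the constant in the exponent.
\end{itemize}

Our second result describes what can happen on the transcendental side.

\begin{theorem}\label{thm:trans}
The following hold as $\eps\to0$.
\begin{enumerate}
\item[(a)] The alphabet $\{0,\xi,1\}$ has cost $O(L^2\log L)$ for Lebesgue-almost every $\xi\in(0,1)$, and cost $O(L^2\log^2L)$ for $\xi=1/\pi$.
\item[(b)] For each $q\ge3$, almost every normalized $q$-letter alphabet has cost $O(L^3\log L)$.
\item[(c)] Let $a_1=2^{10}$, $a_{j+1}=\lceil(a_j/\log a_j)^3\rceil$ and $\xi=\sum_j2^{-a_j}$. The alphabet $\{0,\xi,1\}$ has cost $O(L^3)$, and has cost $\Omega(L^3)$ along a sequence $\eps\to0$.
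\item[(d)] For every nondecreasing $\psi:\R_+\to\R_+$, some four-letter alphabet has cost at least $\psi(L)$ for all small $\eps$. Some three-letter alphabet has cost at least $\psi(L)$ along a sequence $\eps\to0$.
\item[(e)] Every three-letter alphabet has cost $O(L^2\log L)$ along some sequence $\eps\to0$.
\end{enumerate}
\end{theorem}

By part (a), Theorem~\ref{thm:main}(i) is nearly tight. Part (c) gives an alphabet on which the two bounds of \cite{DDFS14} are true and can be improved only in the constant of the exponent. Parts (d) and (e) show that exactly four letters are needed to make the cost arbitrarily large at every scale.

\medskip
\noindent{\bf Techniques.}
Both theorems come from a structural result, which reduces the three quantities to linear algebra in dimension $\Theta(L)$, and from an arithmetic analysis of the resulting matrices. We state these in turn.

\subsection{The main structural result.}

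\begin{definition}
Let $\Sigma$ be normalized. Let $K(k)$ be the largest magnitude of an entry of $A^{-1}$, over nonsingular matrices $A$ of order at most $k$ with entries in the difference set $\Sigma-\Sigma$.

Let $K^*(k)$ be the same maximum over nonsingular matrices of order at most $k$ of the following form: for some positive integers $M_j$ with $\prod_jM_j\le k^k$, each entry of column $j$ can be written as $\sum_{a\in\Sigma}m_aa$ with $m_a\in\Z$ and $\sum_a|m_a|\le M_j$.
\end{definition}

Both functions are finite, nondecreasing and at least $1$.

\begin{theorem}[Main Structural Result]\label{thm:struct}
For each $q\ge2$ there are $c_0,C_0,\eps_0>0$ such that, for every normalized $q$-letter alphabet and every $\eps\le\eps_0$,
\[
\log K(\lfloor c_0L\rfloor)-C_0\ \le\ \cost_\Sigma(\eps)\ \le\ 2\log K^*(\lceil C_0L\rceil)+C_0L\log L .
\]
Moreover, $K^*(k)\le K(\lceil 2qk\log k\rceil)$ for all $k\ge2$.
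\end{theorem}

\noindent{\bf Discussion.}
The link between large inverses and large weights for exact representation on the cube is due to Alon and Vu \cite{AV97}. Our weight lower bound uses their argument together with a block of equal weights, the device behind the $\Omega(\sqrt n)$ bound of \cite{Ser07}. The bound on $\delta'_\Sigma$ needs a further construction, because both functions must be halfspaces.

The upper bound rests on an inverse Littlewood--Offord lemma (Lemma~\ref{lem:ilo}), in the line of \cite{TV09,RV08,NV11}. Its proof combines Hal\'asz's Fourier method \cite{Hal77}, the dissociated sets of Tao and Vu \cite{TV09} (also used in \cite{DDFS14}), and a count of lattice points. We then pass to a vertex of a polyhedron, as in the classical weight bound of \cite{MTT61}.

\subsection{The arithmetic component.}

\begin{theorem}[Main Arithmetic Result]\label{thm:arith}
Let $\Sigma$ be normalized and let $k\ge128$. If some letter is transcendental, then $\log K(k)\ge ck^2$. Otherwise, with $D$ and $h$ as in Theorem~\ref{thm:main},
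\[
\log K(k)\ge c\,k\min\{k,\,D(h+\log k)\},\qquad \log K^*(k)\le q\,k\,D(h+\log k).
\]
Here $c>0$ is an absolute constant.
\end{theorem}

\noindent{\bf Discussion.}
For two letters, the order of growth $k^{\Theta(k)}$ is known from \cite{Has94,AV97}. The upper bound is an application of Liouville's inequality. The lower bound uses Dirichlet's box principle, and the difficulty is to fit enough candidates into a small matrix. With the baby-step giant-step scheme of Paterson and Stockmeyer \cite{PS73}, a linear system of order $O(k)$ can evaluate any one of $2^{k^2}$ polynomials in the letters. If their values are distinct, then two of them are extremely close. Transcendence, large degree and large height are three ways of guaranteeing many distinct values.

\medskip
\noindent{\bf Organization.}
Section~\ref{sec:prelim} lists the known facts that we use. Sections~\ref{sec:overview} and~\ref{sec:struct} outline and prove Theorem~\ref{thm:struct}, and Section~\ref{sec:arith} proves Theorem~\ref{thm:arith}. Theorems~\ref{thm:main} and~\ref{thm:trans} are deduced in Section~\ref{sec:main}. Section~\ref{sec:concl} gives open problems.

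\section{Mathematical Preliminaries}\label{sec:prelim}

From now on $\Sigma$ is normalized. The symbols $c,C$ denote positive constants that depend only on $q$ and may change from line to line, and $\eps$ is small in terms of $q$. We write $\|\cdot\|$ for the Euclidean norm and $\|y\|_\T$ for the Euclidean distance from $y$ to the nearest integer point.

Since $0,1\in\Sigma\subset[0,1]$, we have $1/(2q)\le\sigma^2\le1/4$ and $|\phi|\le\sqrt{2q}$. The set $\Sigma-\Sigma$ is symmetric and contains $\Sigma$. The functions $1,\phi(x_1),\dots,\phi(x_n)$ are orthonormal.

\subsection{Probabilistic facts.}

Let $\conc(X,\lambda)=\sup_t\Pr[t\le X\le t+\lambda]$. The next two inequalities hold with absolute constants; see \cite[Chapters~1--2]{Pet95}.

\begin{fact}[Esseen]\label{fact:esseen}
$\conc(X,2)\le C\int_0^1|\E e^{2\pi itX}|\,dt$.
\end{fact}

\begin{fact}[Kolmogorov--Rogozin]\label{fact:kr}
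If the $X_j$ are independent and $\lambda>0$, then
$\conc(\sum_jX_j,\lambda)\le C\big(\sum_j(1-\conc(X_j,\lambda))\big)^{-1/2}$.
\end{fact}

\subsection{Useful facts about lattices.}

\begin{fact}\label{fact:lattice}
Let $\Gamma$ be a lattice of rank $d\ge1$ in a Euclidean space.
\begin{enumerate}
\item[(i)] (Blichfeldt) If a finite set $U\subset\Gamma$ has affine dimension $d$, then its convex hull has $d$-dimensional volume at least $(|U|-d)\det\Gamma/d!$.
\item[(ii)] (Minkowski) There are linearly independent $u_1,\dots,u_d\in\Gamma$ with $\prod_j\|u_j\|\le d^{d/2}\det\Gamma$.
\end{enumerate}
\end{fact}

Part (i) holds because inserting the points one at a time gives a triangulation with at least $|U|-d$ simplices, each of volume at least $\det\Gamma/d!$. Part (ii) is Minkowski's second theorem for the Euclidean ball \cite{Cas59}.

\subsection{Useful facts about heights and polynomials.}\label{sec:heights}

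The \emph{length} $\len(P)$ of a polynomial is the sum of the magnitudes of its coefficients. The \emph{Mahler measure} of $P=p_0\prod_i(X-\alpha_i)$ is $M(P)=|p_0|\prod_i\max\{1,|\alpha_i|\}$. It is multiplicative, is at least $1$ on nonzero integer polynomials, and satisfies $M(P)\le\len(P)\le2^{\deg P}M(P)$. If $a$ has minimal polynomial $Q\in\Z[X]$, its height is $h(a)=\log M(Q)/\deg Q$. It follows that
\begin{equation}\label{eq:mahler}
\log\len(P)\ \ge\ h(a)\deg a\qquad\text{whenever }0\ne P\in\Z[X]\text{ and }P(a)=0.
\end{equation}

\begin{fact}[{Liouville's inequality \cite[Proposition~3.14]{Wal00}}]\label{fact:liouville}
Let $a_1,\dots,a_r\in\mathbb C$ lie in a number field of degree $D$. Let $P\in\Z[X_1,\dots,X_r]$ have degree at most $k$, and suppose $P(a_1,\dots,a_r)\ne0$. Then
\[
\log|P(a_1,\dots,a_r)|\ge-(D-1)\log\len(P)-Dk\textstyle\sum_ih(a_i).
\]
\end{fact}

The last two facts are used only for $\xi=1/\pi$ in Theorem~\ref{thm:trans}(a) and for Theorem~\ref{thm:trans}(e), respectively.

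\begin{fact}[{Fel'dman; see \cite[Theorem~2]{NW96}}]\label{fact:pi}
There is an absolute constant $C$ such that every nonzero $P\in\Z[X]$ of degree at most $k$ and length at most $\Lambda$, where $k\ge1$ and $\Lambda\ge3$, satisfies
$\log|P(\pi)|\ge-Ck(\log\Lambda+k\log k)(1+\log k)$.
\end{fact}

\begin{fact}[A case of Gel'fond's criterion; see \cite{Bro74}]\label{fact:gelfond}
There is an absolute constant $C$ with the following property. Let $\xi\in\R$. Suppose that for every large $k$ there is a nonzero $P_k\in\Z[X]$ of degree at most $k$ and length at most $k^{2k}$ with $|P_k(\xi)|<2^{-Ck^2\log k}$. Then $P_k(\xi)=0$ for all large $k$.
\end{fact}

\section{Proof overview of the main structural result}\label{sec:overview}

For the lower bounds, we write the rows or columns of an ill-conditioned matrix of order $k$ as differences of points of $\Sigma^k$. Each such point has probability $2^{-O(k)}$, so none can be ignored when $k$ is a small multiple of $L$. This quickly gives an LTF that needs large weights. It also gives an LTF $f$ and a bounded function $g$ that are far apart but have almost equal Chow vectors.

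To replace $g$ by a halfspace we add noise variables. Among the bounded functions with the same Chow parameters as $g$ in the old variables, we choose the one best correlated with the noise. By linear programming duality it is essentially an LTF. Its Chow parameters in the noise variables now distinguish it from $f$. We therefore build two copies of the construction, make the first copy noisy in one halfspace, and make the second copy noisy in the other. The noise parameters of the two halfspaces then agree exactly.

For the upper bound, scale $f=\sign(w\cdot x-\theta)$ so that $1$ is an $(\eps/16)$-quantile of $|w\cdot x-\theta|$. Then $w\cdot x$ is concentrated, which forces $w$ to lie near a rational subspace of dimension $O(L)$ spanned by short integer vectors. The component of $w$ in that subspace may be huge. We replace it by a vertex of a polyhedron of dimension $O(L)$, whose size is controlled by $K^*$. The result is an affine function of controlled norm and small hinge loss, and it gives both upper bounds.

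\section{Proof of Theorem~\ref{thm:struct}}\label{sec:struct}

In the first two subsections, $A$ is a matrix attaining $K=K(k)$, say $|(A^{-1})_{i_0j_0}|=K$. By padding with an identity block we may assume that $A$ has order exactly $k$.

\subsection{A halfspace that needs large weights.}

\begin{lemma}\label{lem:weights}
If $n\ge\max\{4k,C\}$ and $\eps\le q^{-2k}/(16q)$, then $W_\Sigma(n,\eps)\ge c\sqrt n\,K(k)$.
\end{lemma}

\begin{proof}
Negate rows of $A$ so that row $i_0$ of $A^{-1}$ becomes nonnegative. Let $z_1,\dots,z_k$ be the rows of $A$, and let $w$ solve $w\cdot z_i=4$ for all $i$. Put $N=n-2k\ge n/2$. For $x,x'\in\Sigma^k$ and $y\in\Sigma^N$ define
\[
f(x,x',y)=\sign\big(w\cdot(x-x')+Z\big),\qquad Z=N^{-1/2}\textstyle\sum_j\phi(y_j).
\]
Let $g=\sign(v\cdot x+v'\cdot x'+Y-\theta)$, where $Y=v''\cdot y$, have integer weights and satisfy $\dist(f,g)\le\eps$. For every fixed pair $(x,x')$ we then have $\E_y|f-g|\le1/(16q)$.

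First fix $x=x'$, so that $f=\sign Z$. Since $\E Z^2=1$ and $\E Z^4\le2q$, H\"older's inequality gives $\E|Z|\ge(2q)^{-1/2}$. Also $\E_y(f-g)^2\le1/(8q)$. Therefore
\[
\E_y[gZ]\ge(2q)^{-1/2}-(8q)^{-1/2}=(8q)^{-1/2}.
\]
If $v''$ has $m$ nonzero entries, then $\E_y[gZ]\le\sqrt{m/N}$ by Bessel's inequality. Hence $m\ge N/(8q)$. Each nonzero integer $v''_j$ has $\conc(v''_jy_j,1/2)\le1-1/q$. By Fact~\ref{fact:kr},
\begin{equation}\label{eq:spread}
\conc(Y,\lambda)\le C(\lambda+1)/\sqrt n\qquad\text{for all }\lambda\ge0.
\end{equation}

Now fix $i$ and choose $x,x'$ with $x-x'=z_i$. With probability at least $15/16$ we have $|Z|<4$, and then $f(x,x',y)=1$ and $f(x',x,y)=-1$. So with probability at least $1/2$ the function $g$ takes these two values as well. This confines $Y$ to a fixed interval of length $(v-v')\cdot z_i$. By \eqref{eq:spread} and $n\ge C$, we get $(v-v')\cdot z_i\ge c\sqrt n$. Finally,
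\[
(v-v')_{i_0}=\sum_i(A^{-1})_{i_0i}\,\big((v-v')\cdot z_i\big)\ge c\sqrt n\,K.\qedhere
\]
\end{proof}

\subsection{Two halfspaces with close Chow vectors.}

\begin{lemma}\label{lem:pair}
For every $k\ge1$ there are LTFs $F_1,F_2$, on at most $C(k+\log K(k))$ variables, with
\[
\dist(F_1,F_2)\ge q^{-(4qk+6)}\qquad\text{and}\qquad\dchow(F_1,F_2)\le1/K(k).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an LTF and a bounded function on a slice.}
Let $\lambda=A^{-1}e_{j_0}/K$, so that $\|\lambda\|_\infty=1$ and $\|A\lambda\|=1/K$. By negating columns of $A$ together with the corresponding entries of $\lambda$, we may assume $\lambda\ge0$. Write the $j$th column as $A_j=x^j-\bar x^j$ with $x^j,\bar x^j\in\Sigma^k$.

Put $m=2qk$ and $s=2k\sum_{a\in\Sigma}a$, and let $S=\{p\in\Sigma^m:\sum_ip_i=s\}$. For each $j$ choose a string $r^j$ such that
\[
p^j=(x^j,\bar x^j,r^j)\qquad\text{and}\qquad\bar p^j=(\bar x^j,x^j,r^j)
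\]
contain every letter exactly $2k$ times. These $2k$ points lie in $S$. They are distinct, because the vectors $\pm A_j$ are distinct.

Let $w$ solve $w\cdot A_j=1$ for all $j$. Define $\ell_0(x,\bar x,r)=w\cdot(x-\bar x)-\theta_0$, with $\theta_0\in(-1,1)$ chosen so that $\ell_0$ has no zero on $S$. Then $f=\sign\ell_0$ has $f(p^j)=1$ and $f(\bar p^j)=-1$. Let $g:S\to[-1,1]$ agree with $f$, except that $g(p^j)=1-\lambda_j$ and $g(\bar p^j)=\lambda_j-1$. Then
\begin{equation}\label{eq:moments}
\sum_{p\in S}(f(p)-g(p))\,(1,p)=(0,\ A\lambda,\ -A\lambda,\ 0),
\end{equation}
which has norm $\sqrt2/K$. Since some $\lambda_j$ equals $1$, there is a point $p^*\in S$ with $g(p^*)=0$.

\smallskip
\emph{Step 2: turning $g$ into a halfspace.}
Let $N$ be the least integer with $2q^{m-N}\le1/(16q(m+1)K)$. For $y\in\Sigma^N$ put $Z(y)=\sum_{j}\beta^{j-1}\phi(y_j)$. Here $\beta\in(0,1/2]$ is chosen to make $Z$ injective, which excludes only finitely many values. We have $\E Z=0$, $\E Z^2\ge1$ and $|Z|\le\sqrt{8q}$.

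Consider the following linear program over functions $G:S\times\Sigma^N\to[-1,1]$:
\[
\text{maximize }\sum_{p\in S}\E_y[G(p,y)Z(y)]\quad\text{subject to}\quad\sum_{p\in S}\E_y[G(p,y)]\,(1,p)=\sum_{p\in S}g(p)\,(1,p).
\]
The function equal to $g(p)$ for $p\ne p^*$, and to $Z(y)/\sqrt{8q}$ for $p=p^*$, is feasible and has objective value at least $1/\sqrt{8q}$. Let $G$ be an optimal solution. Since $\E_y[f(p)Z]=0$ and $|Z|\le\sqrt{8q}$, we get $\sum_p\E_y|G-f|\ge1/(8q)$.

By duality there is an affine function $\ell_1$ such that $G$ maximizes $\sum_p\E_y[G(p,y)(\ell_1(p)+Z(y))]$ over all $[-1,1]$-valued functions. So $G$ agrees with $G'=\sign(\ell_1(p)+Z(y))$ wherever $\ell_1(p)+Z(y)\ne0$. For each $p$ this leaves out at most one $y$, so $\sum_p\E_y|G-G'|\le2q^{m-N}$. Put $\Delta(p,y)=G'(p,y)-f(p)$. By \eqref{eq:moments} and the choice of $N$,
\begin{equation}\label{eq:delta}
\sum_{p\in S}\E_y|\Delta(p,y)|\ge\frac1{16q},\qquad\Big\|\sum_{p\in S}\E_y[\Delta(p,y)]\,(1,p)\Big\|\le\frac2K .
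\end{equation}

\smallskip
\emph{Step 3: two copies.}
Let $a$ be the least positive letter. For $(b,b',p,p')\in\Sigma^{2+2m}$ consider the equations
\[
b+b'=a,\qquad a\textstyle\sum_ip_i=sb,\qquad a\sum_ip'_i=sb'.
\]
All letters are nonnegative, so the solution set is $T_1\cup T_2$, where
\[
T_1=\{(a,0,p,0):p\in S\},\qquad T_2=\{(0,a,0,p'):p'\in S\}.
\]
A generic linear combination of the three equations gives an affine function $\Lambda$ whose zero set in $\Sigma^{2+2m}$ is exactly $T_1\cup T_2$.

For affine functions $\ell,\ell'$ on $\R^m$, let $[\ell,\ell']$ be obtained from $\ell(p)+\ell'(p')$ by multiplying the two constant terms by $b/a$ and $b'/a$ respectively. It equals $\ell(p)$ on $T_1$ and $\ell'(p')$ on $T_2$. Rescale $\ell_0$ so that $|\ell_0|>\sqrt{8q}$ on $S$, and for a sufficiently large $H$ set
\[
F_1=\sign\big(H\Lambda+[\ell_1,\ell_0]+Z\big),\qquad F_2=\sign\big(H\Lambda+[\ell_0,\ell_1]+Z\big).
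\]
Then $F_1-F_2$ equals $\Delta(p,y)$ on $T_1$, equals $-\Delta(p',y)$ on $T_2$, and vanishes elsewhere. By \eqref{eq:delta},
\[
\dist(F_1,F_2)\ge q^{-(2m+2)}/(8q)\ge q^{-(4qk+6)}.
\]

The contributions of $T_1$ and $T_2$ cancel in $\E[F_1-F_2]$ and in each $\E[(F_1-F_2)\phi(y_j)]$. Let $(\rho_0,\rho)\in\R\times\R^m$ be the vector whose norm is bounded in \eqref{eq:delta}. Since $\E[F_1-F_2]=0$, the remaining coordinates of $\vec\chi_{F_1}-\vec\chi_{F_2}$ are
\[
\sigma^{-1}q^{-(2m+2)}\,(a\rho_0,\,-a\rho_0,\,\rho,\,-\rho).
\]
This vector has norm at most $4\sqrt q\,q^{-(2m+2)}/K\le1/K$.
\end{proof}

\subsection{An inverse Littlewood--Offord lemma.}

\begin{lemma}\label{lem:ilo}
Suppose that $\Pr[|w\cdot x-\theta|\le1]\ge\eps/16$. Then there are linearly independent $u_1,\dots,u_d\in\Z^n$, with $0\le d\le CL$, such that $\prod_j\|u_j\|_1\le L^{CL}$ and $w$ is within Euclidean distance $L^{CL}$ of their span.
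\end{lemma}

\begin{proof}
We may assume $\|w\|\ge1$, since otherwise $d=0$ works.

\emph{Step 1: many multiples of $w$ are near integer points.}
The letters $0$ and $1$ each have probability $1/q$, so
\[
|\E e^{2\pi itx_1}|\le1-\tfrac2q+\tfrac2q|\cos\pi t|\le\exp(-8\|t\|_\T^2/q).
\]
By Fact~\ref{fact:esseen}, $\int_0^1\exp(-8\|tw\|_\T^2/q)\,dt\ge c\eps$. Hence, for a suitable $R=C\sqrt L\ge1$, the set $B=\{t\in[0,1]:\|tw\|_\T\le R\}$ has measure at least $c\eps$.

\emph{Step 2: a dissociated set.}
Let $I\subseteq[n]$ be maximal subject to $|\sum_{i\in I}c_iw_i|>2$ for every nonzero $(c_i)\in\{0,\pm1\}^I$, and put $r=|I|$. Condition on the set $J=\{i\in I:x_i\in\{0,1\}\}$ and on all coordinates outside $J$. At most one of the $2^{|J|}$ completions has $|w\cdot x-\theta|\le1$. Thus $\eps/16\le\E2^{-|J|}=(1-1/q)^r$, which gives $r\le CL$. By maximality, for every $j\in[n]$ there are $c_{ji}\in\{0,\pm1\}$ with
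\begin{equation}\label{eq:span}
\Big|w_j-\sum_{i\in I}c_{ji}w_i\Big|\le2 .
\end{equation}

\emph{Step 3: the subspace.}
Let $m=2(r+3)$. Divide $[0,1]^{r+1}$ into cubes of side $1/m$, and classify each $t\in B$ by the cube containing $(t,(tw_i\bmod1)_{i\in I})$. Some class has measure $\kappa\ge c\eps\, m^{-(r+1)}\ge L^{-CL}$. Subtract one of its elements from the whole class. This gives a set $T\ni0$ of measure $\kappa$ in which every $\tau$ satisfies
\[
|\tau|\le1/m,\qquad\|\tau w_i\|_\T\le1/m\ \ (i\in I),\qquad\|\tau w\|_\T\le2R.
\]
Let $u(\tau)$ be an integer point nearest to $\tau w$. By \eqref{eq:span}, the integer $\sum_{i\in I}c_{ji}u(\tau)_i$ is within $(r+2)/m<1/2$ of $\tau w_j$, so it equals $u(\tau)_j$. Therefore the finite set $U=\{u(\tau):\tau\in T\}$ spans a subspace $V$ of dimension $d\le r$. Some $\tau\in T$ has $|\tau|\ge\kappa/3$, so $w$ is within $6R/\kappa\le L^{CL}$ of $V$. If $d=0$ we are done.

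\emph{Step 4: counting lattice points.}
A given point of $U$ arises from a set of $\tau$ of measure at most $4R/\|w\|$. Hence $|U|\ge\kappa\|w\|/(4R)$. Let $w'$ be the orthogonal projection of $w$ onto $V$. Every point of $U$ is within $2R$ of the segment $[-w',w']$, so the convex hull of $U$ has volume at most
\[
(2\|w\|+4R)(4R)^{d-1}\le2\|w\|(4R)^d .
\]
As $0\in U$, the set $U$ has affine dimension $d$, and so $|U|-d\ge|U|/(d+1)$. Fact~\ref{fact:lattice}(i) for $\Gamma=V\cap\Z^n$ now gives
\[
\det\Gamma\le2\,(d+1)!\,(4R)^{d+1}/\kappa\le L^{CL}.
\]
The lemma follows from Fact~\ref{fact:lattice}(ii), because $\|u\|_1\le\|u\|^2$ for integer vectors $u$.
\end{proof}

\subsection{An affine function with small hinge loss.}

\begin{lemma}\label{lem:hinge}
For every LTF $f$ on $\Sigma^n$ there is an affine function $\ell$ with
\[
\E\big[\max\{0,1-f\ell\}\big]\le\eps/8\qquad\text{and}\qquad(\E\ell^2)^{1/2}\le L^{CL}K^*(\lceil CL\rceil)^2 .
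\]
\end{lemma}

\begin{proof}
Write $f=\sign p$, where $p(x)=w\cdot x-\theta$ has no zero on $\Sigma^n$. Rescale $p$ so that
\[
\Pr[|p|<1]\le\eps/16\le\Pr[|p|\le1].
\]
Lemma~\ref{lem:ilo} gives $w=\sum_{j=1}^dy_ju_j+e$ with $\|e\|\le L^{CL}$. Put
\[
z(x)=(1,u_1\cdot x,\dots,u_d\cdot x),\qquad\eta(x)=\textstyle\sum_ie_i(x_i-\mu).
\]
For a suitable $y_0$, the vector $y=(y_0,\dots,y_d)$ satisfies $p=y\cdot z+\eta$. Note that $\E\eta^2\le\|e\|^2/4$.

Choose $k=\lceil CL\rceil$ so that $d+1\le k$ and $\prod_j\|u_j\|_1\le k^k$. Set
\[
G=k^{k+2}K^*(k),\qquad H=2+32G\|e\|^2/\eps .
\]
Define a polyhedron of vectors $y'\in\R^{d+1}$ by one constraint for each $x\in\Sigma^n$:
\[
\begin{array}{ll}
y'\cdot z(x)=y\cdot z(x)&\text{if }|y\cdot z(x)|\le H,\\
y'\cdot z(x)\ge H&\text{if }y\cdot z(x)>H,\\
y'\cdot z(x)\le-H&\text{if }y\cdot z(x)<-H.
\end{array}
\]
It contains $y$. The vectors $z(x)$ span $\R^{d+1}$, because the $u_j$ are independent. So the polyhedron has a vertex $y^*$. This vertex solves a nonsingular system whose rows are vectors $z(x)$ and whose right-hand sides lie in $[-H,H]$. The matrix of the system is allowed in the definition of $K^*(k)$, with $M_0=1$ and $M_j=\|u_j\|_1$. Hence $\|y^*\|_\infty\le kHK^*(k)$, and $|y^*\cdot z(x)|\le GH$ for all $x$.

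Let $\ell=y^*\cdot z+\eta$. Then $(\E\ell^2)^{1/2}\le GH+\|e\|$, which is within the claimed bound. To estimate the hinge loss we distinguish three cases.
\begin{itemize}
\item If $|\eta|\le H/2$ and $|y\cdot z|\le H$, then $\ell=p$. The loss is at most $1$, and is $0$ unless $|p|<1$.
\item If $|\eta|\le H/2$ and $|y\cdot z|>H$, then $f=\sign(y\cdot z)$ and $f\ell\ge H/2\ge1$. The loss is $0$.
\item If $|\eta|>H/2$, the loss is at most $1+GH+|\eta|\le4G|\eta|\le8G\eta^2/H$.
\end{itemize}
The expected loss is therefore at most $\eps/16+2G\|e\|^2/H\le\eps/8$.
\end{proof}

\subsection{Completing the proof.}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
\emph{Lower bound.} Take $c_0=1/(8q\log q)$ and $k=\lfloor c_0L\rfloor$. For small $\eps$ we have $\eps\le q^{-(4qk+6)}$, and every $n\ge L$ satisfies the hypotheses of Lemma~\ref{lem:weights}. That lemma bounds $W_\Sigma(n,\eps)$, and Lemma~\ref{lem:pair} gives $\delta_\Sigma(\eps)\le\delta'_\Sigma(\eps)\le1/K(k)$.

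\smallskip
\emph{Upper bound.} Let $f$ be an LTF, let $\ell$ be given by Lemma~\ref{lem:hinge}, and put $\Lambda=(\E\ell^2)^{1/2}$. For any $g:\Sigma^n\to[-1,1]$ we have, pointwise,
\[
(f-g)\,\ell=|f-g|\cdot f\ell\ \ge\ |f-g|-2\max\{0,1-f\ell\}.
\]
So $\dist(f,g)\ge\eps$ implies $\E[(f-g)\ell]\ge\eps/2$. Expanding $\ell$ in the orthonormal functions $1,\phi(x_i)$ shows that $\E[(f-g)\ell]\le\Lambda\,\dchow(f,g)$. Thus $\dchow(f,g)\ge\eps/(2\Lambda)$, which bounds both $\delta_\Sigma$ and $\delta'_\Sigma$.

For the weights, write $\ell=v_0+\sum_iv_i(x_i-\mu)$, so that $|v_i|\le\Lambda/\sigma$. Round each of $v_1,\dots,v_n$ to the nearest multiple of $\sqrt{\eps/n}$, and call the result $\ell'$. Then $\E(\ell-\ell')^2\le\eps/16$, and
\[
\Pr[\sign\ell'\ne f]\le\Pr[f\ell\le1/2]+\Pr[|\ell-\ell'|\ge1/2]\le\eps/4+\eps/4 .
\]
So $\dist(f,\sign\ell')\le\eps$. The function $\sqrt{n/\eps}\cdot\ell'$ has integer weights of magnitude at most $\sqrt{n/\eps}\,\Lambda/\sigma+1$, as required.

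\smallskip
\emph{Comparing $K^*$ with $K$.} Let $B$ be a matrix attaining $K^*(k)$, and consider a system $By=b$. Introduce unknowns $y_{j,e,a}$ for $0\le e\le\log M_j$ and $a\in\Sigma$, and identify $y_{j,0,0}$ with $y_j$. There are at most $2qk\log k$ of them. The equations
\[
y_{j,0,a}=y_{j,0,0}\quad(a\ne0),\qquad y_{j,e+1,a}=y_{j,e,0}+y_{j,e,1}
\]
say exactly that $y_{j,e,a}=2^ey_j$. Expanding the integers $m_a$ in binary, we can rewrite each equation of $By=b$ so that $y_{j,e,a}$ has coefficient $0$ or $\pm a$. The full system is square and nonsingular, has entries in $\Sigma-\Sigma$, and its inverse contains $B^{-1}$ as a submatrix.
\end{proof}

\section{Ill-Conditioned Matrices and Their Analysis}\label{sec:arith}

\subsection{Evaluating polynomials with small linear systems.}

Call $y\in\R^m$ \emph{pinned} if it spans the kernel of some $(m-1)\times m$ matrix with entries in $\Sigma-\Sigma$. If $y$ is pinned and $y_j\ne0$, then adding the row $e_j$ gives a nonsingular matrix whose inverse has $y/y_j$ as a column. Hence
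\begin{equation}\label{eq:pinned}
K(m)\ge\|y\|_\infty/|y_j| .
\end{equation}
A pinned vector stays pinned if we append a combination of its coordinates with coefficients in $\Sigma-\Sigma$. We start from two examples.
\begin{enumerate}
\item[(P1)] For $a\in\Sigma$, the vector $(1,a,\dots,a^{s-1})\in\R^s$ is pinned.
\item[(P2)] If $s$ is a power of two, some pinned vector in $\R^{2s}$ has $1,s,\dots,s^{s-1}$ among its coordinates.
\end{enumerate}
For (P2), let $H$ be the Sylvester--Hadamard matrix of order $s$, so that $H^2=sI$. On $(y,z)\in\R^s\times\R^s$ impose the $2s-1$ equations $z=Hy$ and $y_{j+1}=(Hz)_j$ for $1\le j<s$. They are equivalent to $z=Hy$ and $y_{j+1}=sy_j$. This is a simple version of the Hadamard constructions in \cite{Has94,AV97}.

Call $\alpha_1,\dots,\alpha_t$ a \emph{product sequence} if $\alpha_1=1$ and each later term has the form $\alpha_i=\rho_i\alpha_{p(i)}$, with $p(i)<i$ and $\rho_i\in\Sigma\cup\{2\}$.

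\begin{lemma}\label{lem:horner}
Let $\beta_1,\dots,\beta_s$ be $s$ of the coordinates of a pinned vector in $\R^m$, and let $\alpha_1,\dots,\alpha_t$ be a product sequence.
\begin{enumerate}
\item[(i)] If $\gamma=\sum_{i,j}c_{ij}\alpha_i\beta_j\ne0$ with $c_{ij}\in\{0,\pm1\}$, then $K(m+2t)\ge\max_j|\beta_j|/|\gamma|$.
\item[(ii)] If $s\ge16$ and the $2^{st}$ sums $\sum_{i,j}c_{ij}\alpha_i\beta_j$ with $c_{ij}\in\{0,1\}$ are distinct, then $K(m+2t)\ge2^{st/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $i=t,t-1,\dots,1$, append to the pinned vector two copies of
\[
\eta_i=\sum_jc_{ij}\beta_j+\sum_{i':\,p(i')=i}\rho_{i'}\eta_{i'} .
\]
A factor $\rho_{i'}=2$ is obtained by adding both copies of $\eta_{i'}$, so all coefficients lie in $\Sigma-\Sigma$. Unwinding the recursion gives $\eta_1=\gamma$. Now apply \eqref{eq:pinned}.

(ii) Let $\beta=\max_j|\beta_j|$. Since $|\alpha_i|\le2^{t-1}$, the sums lie in an interval of length $st\,2^{t-1}\beta$. So two of them have a difference $\gamma$ with $0<|\gamma|\le st\,2^{t-st}\beta$. By (i), $K(m+2t)\ge2^{st-t}/(st)$. For $s\ge16$ this is at least $2^{st/2}$.
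\end{proof}

For the rest of this section, let $k\ge128$ and let $s=2^b$ be the power of two in $(k/8,k/4]$. Then $s\ge32$ and $b>\frac12\log k$. We will always have $m\le2s$ and $t\le s$, so that $m+2t\le k$.

\begin{corollary}\label{cor:rational}
Let $\xi\in\Sigma$, and let $0\le p,r\le k^{k/16}$ be integers with $r\xi\ne p$. Then $K(k)\ge1/|r\xi-p|$.
\end{corollary}

\begin{proof}
Use (P2) and the product sequence $1,2,\dots,2^{b-1},\xi,2\xi,\dots,2^{b-1}\xi$. Since $p,r<2^{bs}$, their binary expansions express $r\xi-p$ in the form required by Lemma~\ref{lem:horner}(i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:arith}.}

Let $F=\Q(\Sigma)$ and $D=[F:\Q]$, so that $D=\infty$ when some letter is transcendental.

We first note a way to find independent monomials. Let $E$ be a subfield of $F$, and let $d\le[F:E]$ be finite. Then there are $m_1=1,m_2,\dots,m_d$, linearly independent over $E$, in which each later term is a letter times an earlier term. Indeed, choose the terms greedily. If no term can follow $m_j$, then the $E$-span of $m_1,\dots,m_j$ is closed under multiplication by the letters, so it equals $E[\Sigma]$. A finite-dimensional domain over $E$ is a field, so this span is $F$, and $j=[F:E]$.

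\smallskip
\emph{The degree.} Take such terms $m_i$ for $E=\Q$. List the numbers $2^em_i$, for $0\le e<b$, in lexicographic order of $(i,e)$, and keep the first $t=\min\{s,bD\}$. They form a product sequence. Take $\beta_j=s^{j-1}$ from (P2). Each sum in Lemma~\ref{lem:horner}(ii) has the form $\sum_iN_im_i$, and its $0/1$ coefficients are the binary digits of the integers $N_i$. So the sums are distinct, and
\begin{equation}\label{eq:degree}
\log K(k)\ge\tfrac s2\min\{s,bD\}.
\end{equation}
For $D=\infty$ this is the claimed bound $ck^2$.

\smallskip
\emph{The height.} Now suppose $D<\infty$. Let $a$ be a letter of height $h$, and let $d_a$ be its degree. If $d_ah<4b$, then $h<4b$ and \eqref{eq:degree} already gives the claimed lower bound.

Otherwise put $b'=\lfloor d_ah\rfloor-b\ge d_ah/2$. Take $m_1,\dots,m_{D/d_a}$ as above for $E=\Q(a)$. List the numbers $2^em_i$ with $0\le e<b'$, and keep the first $t=\min\{s,b'D/d_a\}$. Take $\beta_j=a^{j-1}$ from (P1).

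Suppose that two of the sums coincide. Then $\sum_im_iP_i(a)=0$ for integer polynomials $P_i$, not all zero, of degree less than $s$ and with coefficients of magnitude less than $2^{b'}$. Independence over $\Q(a)$ forces every $P_i(a)=0$. But $\len(P_i)<s2^{b'}\le2^{d_ah}$, which contradicts \eqref{eq:mahler}. So the sums are distinct, and
\[
\log K(k)\ge\tfrac s2\min\{s,Dh/2\}.
\]
Together with \eqref{eq:degree}, this proves the lower bound.

\smallskip
\emph{The upper bound.} Let $B$ be a matrix attaining $K^*(k)$. Expanding the determinant shows that $\det B$ is the value at the letters of an integer polynomial of degree at most $k$ and length at most $k!\,k^k\le k^{2k}$. Similarly, each cofactor has magnitude at most $k^{2k}$. So for every alphabet, Cramer's rule gives
\begin{equation}\label{eq:cramer}
K^*(k)\le k^{2k}/|\det B| .
\end{equation}
When the letters are algebraic, Fact~\ref{fact:liouville} yields $\log K^*(k)\le2Dk\log k+qDkh$. Since $q\ge2$, this completes the proof. \qed

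\section{The Main Results}\label{sec:main}

\subsection{Proof of Theorem~\ref{thm:main}.}

Decrease $\eps_0$ so that $\lfloor c_0L\rfloor\ge128$, and substitute Theorem~\ref{thm:arith} into Theorem~\ref{thm:struct}. Both values of $k$ are $\Theta(L)$, with constants depending only on $q$. The term $C_0L\log L$ in the upper bound is at most $C_0L\nu$. The term $-C_0$ in the lower bound is absorbed once $L$ is large in terms of $q$. \qed

\subsection{Proof of Theorem~\ref{thm:trans}.}

For $\Sigma=\{0,\xi,1\}$, let $\omega(k)$ be the least nonzero value of $|P(\xi)|$ over all $P\in\Z[X]$ of degree at most $k$ and length at most $k^{2k}$. By \eqref{eq:cramer} and Theorem~\ref{thm:struct},
\begin{equation}\label{eq:three}
\cost_\Sigma(\eps)\le2\log\frac1{\omega(\lceil C_0L\rceil)}+CL\log L .
\end{equation}

\noindent{\bf Part (a).}
For $\xi=1/\pi$, Fact~\ref{fact:pi} applied to $X^kP(1/X)$ gives $\log(1/\omega(k))=O(k^2\log^2k)$.

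For almost every $\xi$ we need $\log(1/\omega(k))=O(k^2\log k)$. An estimate of this type is due to Nesterenko \cite{Nes74}; we include a short proof. For $j\ge d\ge1$ there are at most $2^{6dj}$ irreducible polynomials $Q\in\Z[X]$ of degree $d$ and length at most $2^j$. By the Borel--Cantelli lemma, for almost every $\xi$ there is $c_\xi\in(0,1)$ such that $|\xi-\alpha|\ge c_\xi2^{-8dj}$ for all $d$ and $j$ and every root $\alpha$ of every such $Q$.

Let $\alpha$ be the root of $Q$ nearest to $\xi$. Every other root $\alpha'$ has $|\xi-\alpha'|\ge|\alpha-\alpha'|/2$, and Fact~\ref{fact:liouville} gives $|Q'(\alpha)|\ge2^{-3dj}$. Hence
\[
|Q(\xi)|\ge2^{-d}\,|\xi-\alpha|\,|Q'(\alpha)|\ge c_\xi2^{-12dj}.
\]
If $P\ne0$ has degree at most $k$ and length at most $k^{2k}$, then each of its irreducible factors has length at most $2^kM(P)\le2^j$, where $j=\lceil k+2k\log k\rceil$. Multiplying over the factors gives $|P(\xi)|\ge c_\xi^k2^{-12kj}$. Both claims now follow from \eqref{eq:three}.

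\medskip
\noindent{\bf Part (b).}
Let $P\ne0$ be an integer polynomial of degree at most $k$ in $r$ variables, and let $0<\eta<1$. We claim that $|P|\ge\eta^k$ on $[0,1]^r$ outside a set of measure $2rk\eta$. This is clear for $r=0$. In general, let $P$ have degree $e$ in its last variable. By induction, the leading coefficient has magnitude at least $\eta^{k-e}$ outside measure $2(r-1)k\eta$. Outside a further set of measure $2e\eta$, the last variable is at distance at least $\eta$ from all $e$ roots. This proves the claim.

Treat the $q-2$ inner letters as variables. For each order, the definition of $K^*(k)$ allows at most $k^{k^2}$ choices of $(M_j)$. For each of these there are at most $\prod_j(2M_j+1)^{qk}\le(3k)^{qk^2}$ choices of the integers $m_a$. So at most $2^{Ck^2\log k}$ polynomials occur as determinants. Apply the claim with $\eta=2^{-2Ck^2\log k}$ to the nonzero ones, and use the Borel--Cantelli lemma. For almost every alphabet, \eqref{eq:cramer} then gives $\log K^*(k)=O(k^3\log k)$, and Theorem~\ref{thm:struct} applies.

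\medskip
\noindent{\bf Part (c).}
We have $a_j^2\le a_{j+1}\le a_j^3$. The partial sum $\xi_j=\sum_{i\le j}2^{-a_i}$ has denominator exactly $2^{a_j}$, and
\[
2^{-a_{j+1}}\le\xi-\xi_j\le2^{1-a_{j+1}} .
\]

For the lower bound, take $k=\lceil32a_j/\log a_j\rceil$, so that $2^{a_j}\le k^{k/16}$. Corollary~\ref{cor:rational} with $r=2^{a_j}$ and $p=r\xi_j$ gives $\log K(k)\ge a_{j+1}-a_j-1\ge ck^3$. Apply Theorem~\ref{thm:struct} with $L=k/c_0$.

For the upper bound, let $k$ be large, and let $P\ne0$ have degree at most $k$ and length at most $k^{2k}$. Choose the least $j$ with $a_j\ge k^{0.6}$. Then $a_j\le k^{1.8}$ and $a_{j+1}\ge k^{1.1}a_j$. Expand
\[
P(X)=\sum_{i\ge e}\gamma_i(X-\xi_j)^i,\qquad\gamma_e\ne0 .
\]
The number $2^{ka_j}\gamma_e$ is a nonzero integer, and $\sum_i|\gamma_i|\le2^kk^{2k}$. Since $a_{j+1}\ge k^{1.1}a_j$, at $X=\xi$ the terms with $i>e$ have total magnitude at most half that of the first term. Hence
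\[
\log(1/|P(\xi)|)\le ka_j+ea_{j+1}+1 .
\]
Here $ka_j\le k^{2.8}$. If $e\ge1$, then $2^{ea_j}$ divides the leading coefficient of $P$, by Gauss's lemma. So $ea_j\le2k\log k$. The function $a^2/\log^3a$ is increasing for $a\ge2^{10}$, and therefore
\[
ea_{j+1}\le2\,(ea_j)\,\frac{a_j^2}{\log^3a_j}\le\frac{2(2k\log k)^3}{\log^3(2k\log k)}\le16k^3 .
\]
Thus $\log(1/\omega(k))=O(k^3)$, and \eqref{eq:three} applies.

\medskip
\noindent{\bf Part (d).}
Define a new sequence by $a_1=1$, $a_2=2$, and integers $a_{j+2}>a_{j+1}$ satisfying
\[
a_{j+2}\ge a_j+1+C_0+\psi(16a_{j+1}/c_0).
\]
Let $\xi=\sum_{j\text{ odd}}2^{-a_j}$ and $\xi'=\sum_{j\text{ even}}2^{-a_j}$, and take $\Sigma=\{0,\xi',\xi,1\}$.

Given a small $\eps$, put $k=\lfloor c_0L\rfloor$ and choose $j$ with $16a_j\le k<16a_{j+1}$. Then $L\le16a_{j+1}/c_0$. Apply Corollary~\ref{cor:rational} with $r=2^{a_j}$ to $\xi$ if $j$ is odd, and to $\xi'$ if $j$ is even. It gives $\log K(k)\ge a_{j+2}-a_j-1$. By Theorem~\ref{thm:struct}, the cost is at least $\psi(L)$. For the alphabet $\{0,\xi,1\}$, the same argument works whenever $j$ is odd.

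\medskip
\noindent{\bf Part (e).}
By Fact~\ref{fact:gelfond}, we have $\omega(k)\ge2^{-Ck^2\log k}$ for infinitely many $k$. Apply \eqref{eq:three} with $L=k/C_0$ for these $k$. \qed

\section{Conclusions and Open Problems}\label{sec:concl}

Under the uniform distribution on $\Sigma^n$, with $\Sigma$ fixed and normalized, the exponent $\log^2(1/\eps)$ of \cite{DDFS14} can be replaced by $o(\log(1/\eps))$ exactly when all letters are algebraic. In that case degree and height determine the best exponent up to a factor depending only on $|\Sigma|$. The transcendental case leaves several questions.

\begin{itemize}
\item What is the cost of almost every alphabet with $q\ge4$ letters? Our bounds are $\Omega(L^2)$ and $O(L^3\log L)$. The loss in the upper bound comes from allowing determinants that vanish to high order.
\item Is the cost of almost every three-letter alphabet $\Theta(L^2)$? More generally, can $K^*$ be replaced by $K$ in Theorem~\ref{thm:struct} while keeping the order $O(L)$?
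\item Does $\{0,\log2,\log3\}$ have cost $L^{2+o(1)}$? By \eqref{eq:three}, this would follow from a sufficiently strong transcendence measure for $\log2/\log3$.
\end{itemize}

\end{document}
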